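# The Worst-Case Gap of Layered Coding for Capacity-Distortion Trade-Offs in Degraded ISAC Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far layered inner bounds on the capacity-distortion (C-D) region can be improved. The setting is a two-user, physically degraded, state-dependent discrete memoryless broadcast channel in which each receiver decodes a message and estimates the state. The transmitter has noisy side information, strictly causally or causally, and the weaker receiver provides no feedback.

Fix the weaker receiver's target, its bounded distortion function, and what the transmitter knows about that target. We show that the largest rate gap between the C-D region and the simultaneous-decoding inner bound of Li et al., over all such channels and all tasks of the stronger receiver, equals a single-letter max-min quantity $\Delta(D)$. This holds at every distortion level $D$ above that of a perfect observer, except possibly at one threshold.

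For squared error in $p$ dimensions, let $\sigma^2$ be the transmitter's minimum mean squared error. The worst case over all targets is then exactly $\frac p2\log\frac{2\sqrt D}{\sqrt D-\sigma}$ for $D>\sigma^2$, and infinite for $0<D\le\sigma^2$. With perfect side information it is half a bit per dimension. For the point-to-point channel with noncausal side information, $\Delta(D)$ also bounds the gap of the known achievable rate, although we do not prove that it is sharp there.

**Index Terms:** Integrated sensing and communications, capacity-distortion trade-off, degraded broadcast channel, rate loss.

## I. Introduction

### A. Background and Related Works

In integrated sensing and communications (ISAC), one transmission carries data and helps a receiver learn about its environment. The limits of such a system are described by the capacity-distortion (C-D) trade-off of a state-dependent channel [1], [3].

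For one receiver, the C-D function is known when the transmitter has no state information [4], when it has the state strictly causally or causally [5], and when feedback is added to the latter [6]. The noncausal problem goes back to [7], and converse results for it are given in [6], [8]–[10]. Bross [11] solved a degraded broadcast channel in which only the stronger receiver estimates the state.

Li, Andrei, Djuhera, Mönich and Boche [1] placed these models in one framework with noisy side information at the transmitter (SI-T). Two of their results are only inner bounds. One is for the point-to-point channel with noncausal SI-T. The other is for the degraded state-dependent discrete memoryless broadcast channel (SD-DMBC), and they show it to be tight for strictly causal or causal SI-T when the weaker receiver neither senses nor feeds back. A later paper [2] enlarged the broadcast region by simultaneous decoding. We ask how much any further scheme can gain.

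The closest earlier results come from source coding and source broadcasting. Zamir [12] bounded the Wyner–Ziv rate loss by a minimax capacity, which is half a bit for squared error. Tian, Chen, Diggavi and Shamai [13] showed that source-channel separation loses at most half a bit per additional user under squared error, for directly observed sources that are independent of the channel. Their argument, like those of [14]–[16], uses Ozarow's idea [17] of adjoining a noisy copy of the source. Our converse uses the same idea. Here, however, the source drives the channel and is seen through noise, and we also prove that the resulting broadcast bound cannot be lowered, for an arbitrary source and distortion function.

### B. Contributions

All channel alphabets are finite, and "degraded" means physically degraded. Let $D_T$ be the distortion with which the transmitter could itself estimate the target from its SI-T.

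1. For the point-to-point channel with noncausal SI-T, with or without feedback, the rate of [1] is within $\Delta(D)$ of the C-D function whenever $D>D_T$ (Theorem 1).
2. For the degraded SD-DMBC with strictly causal or causal SI-T and no feedback from the weaker receiver, the region of [2] misses at most $\Delta(D_2)$ of the weaker user's rate and none of the stronger user's, whenever $D_2>D_T$. A two-user version of the bound holds for arbitrary feedback (Theorem 2).
3. We construct channels on which a simple code beats the regions of [1] and [2] in sum rate by any amount below $\Delta(D_2)$ (Theorem 3). Thus $\Delta(D_2)$ is the exact worst-case gap, provided that $D_2$ exceeds a perfect observer's distortion and $D_2\ne D_T$ (Theorem 4). The same holds for the original region of [1] when the SI-T is strictly causal and the stronger receiver knows the channel input.
4. We evaluate the worst-case gap for squared error (Theorem 5) and for Hamming distortion with perfect SI-T (Proposition 3).

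### C. Paper Structure

Section II defines $\Delta$. Sections III and IV treat the point-to-point and broadcast channels. Section V gives closed forms, and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $X_i^n=(X_i,\dots,X_n)$ with $X^n=X_1^n$. Markov chains are written $A-B-C$. The index $Q$ is uniform on $[n]$ and independent of everything else. Apart from the Gaussian-based variables in Appendix F, every random variable takes finitely many values. We use the inequalities of Fano and Pinsker, Csiszár's sum identity and the conditional entropy power inequality in their standard forms; see, e.g., [18].

The channel state is $S$ and the SI-T is $S_T$.

**Definition 1.** A *sensing profile* consists of a law $P_{\theta T}$ and a distortion function $d:\Theta\times\hat{\mathcal S}\to[0,d_{\max}]$. A decoder *has this profile* if $\theta$ is a function of $S$, $T$ is a function of $S_T$, $\theta-T-S_T$ holds, and its distortion is $d(\theta,\hat S)$.

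So $\theta$ is the target, and $T$ is what the transmitter knows about it. The state and the SI-T may have other components. Every decoder has a profile, since one can take $(\theta,T)=(S,S_T)$. Put

$$D_0=\mathbb E\big[\inf_w d(\theta,w)\big],\qquad D_T=\mathbb E\big[\inf_w\mathbb E[d(\theta,w)\mid T]\big]\ge D_0 .$$

An *estimate* is any $\hat{\mathcal S}$-valued $W$ jointly distributed with $(\theta,T)$. A *description* is an $\hat{\mathcal S}$-valued $G$ generated from $T$ alone, so that $G-T-(\theta,W)$. Their distortions are $\mathbb E d(\theta,W)$ and $\mathbb E d(\theta,G)$.

**Definition 2.** With $\inf\emptyset=\infty$, let

$$\Psi_W(D)=\inf_{G:\ \mathbb E d(\theta,G)\le D}I(G;T|W),\qquad \Delta(D)=\sup_{W:\ \mathbb E d(\theta,W)\le D}\Psi_W(D),\tag{1}$$

where $G$ ranges over descriptions and $W$ over estimates.

By the Markov chain,

$$I(G;T|W)=H(G|W)-H(G|T)=I(G;T)-I(G;W).\tag{2}$$

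**Proposition 1.**

1. $\Delta(D)\le H(T)$ for $D>D_T$, and $\Delta(D)=\infty$ for $D_0<D<D_T$.
2. If $D>D_T$ and $\limsup_n\mathbb E d(\theta,W_n)\le D$, then there are descriptions $G_n$ of distortion at most $D$ with $\limsup_n I(G_n;T|W_n)\le\Delta(D)$.
3. If $D>D_0$, $D\ne D_T$ and $0\le g<\Delta(D)$, then there are an estimate $W$ and a number $D'$ such that

$$\mathbb E d(\theta,W)<D<D',\qquad \Psi_W(D')>g.\tag{3}$$

*Proof.* See Appendix A. ∎

**Lemma 1.** Let $(\theta_i,T_i)$ be i.i.d., and let $\hat S^n$ be a function of an arbitrary observation $Z^n$. Generate $G^n$ from $T^n$ through a memoryless kernel $P_{G|T}$, using fresh randomness. Put $(\theta,T,G,W)=(\theta_Q,T_Q,G_Q,\hat S_Q)$. Then $G-T-(\theta,W)$ and $H(G^n|Z^n)\le nH(G|W)$. Consequently, for every $M$ independent of $G^n$,

$$\tfrac1n I(G^n;Z^n|M)\ge I(G;T)-I(G;T|W).\tag{4}$$

*Proof.* The Markov chain holds by construction. Next, $H(G^n|Z^n)\le\sum_iH(G_i|\hat S_i)\le nH(G|W)$. Since $H(G^n|M)=nH(G)$, (4) follows from (2). ∎

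The law of $(\theta,T,W)$ does not depend on the kernel $P_{G|T}$. We may therefore choose the kernel after the code has been fixed.

## III. Point-to-Point Channel

### A. Channel Model

We follow [1]. The pairs $(S_i,S_{T,i})$ are i.i.d. and independent of a uniform message $M$ of rate $R$. The output $Z_i$, which includes any receiver side information, is drawn from $P_{Z|XS}(\cdot|X_i,S_i)$. The feedback is $Y_i'=\phi(Z_i)$, where $\phi$ may be constant. The input $X_i$ is a function of $M$, $Y'^{\,i-1}$, and one of $S_T^{i-1}$, $S_T^i$ or $S_T^n$. These are the strictly causal (SC), causal (C) and noncausal (NC) cases.

The decoder computes $\hat M$ and $\hat S^n$ from $Z^n$. A pair $(R,D)$ is achievable if a sequence of codes has vanishing error probability and $\limsup\frac1n\sum_i\mathbb E d(\theta_i,\hat S_i)\le D$.

### B. Capacity-Distortion Function

The lower bound of [1, Theorem 1] on the noncausal C-D function $C^{\rm NC}(D)$ is

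$$R(\mathcal P_D^{\rm NC})=\sup\ \big[I(U;Z)-I(U;S_T)-I(V;S_T|U,Z)\big].\tag{5}$$

The supremum is over kernels $P_{UX|S_T}$ and $P_{V|US_TY'}$, and estimators $h(U,V,Z)$ of distortion at most $D$.

**Theorem 1.** For every channel, every feedback function and every $D>D_T$,

$$C^{\rm NC}(D)\le R(\mathcal P^{\rm NC}_D)+\Delta(D).$$

This remains true if (5) is restricted to constant $V$.

*Proof.* See Appendix B. ∎

### C. Discussion

Sending a description $G$ costs $I(G;T)$. A code that produces the estimate $W$ must already convey $I(G;W)$ about $G$, and this part of the cost can be recovered. By (2), the net cost is $I(G;T|W)$. In (1) the code chooses $W$ first, and the single-letter scheme answers with the cheapest $G$.

## IV. Broadcast Channel

### A. Channel Model

The channel is now $P_{Z_1Z_2|XS}$. Decoder $k\in\{1,2\}$ recovers a message $M_k$ of rate $R_k$ and estimates its own target within distortion $D_k$. The messages are independent and uniform. As in [2], a common message is counted as part of $M_2$. The feedback consists of $Y_k'=\phi_k(Z_k)$, and $Y_k'=\varnothing$ means that $\phi_k$ is constant.

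Throughout, the channel is degraded in the sense of [1]:

$$P_{Z_1Z_2|XS_T}=P_{Z_1|XS_T}\,P_{Z_2|Z_1}.\tag{6}$$

Decoder 1 is in *radar mode* if $Z_1$ determines $X$. The C-D region $\mathcal C(D_1,D_2)$ is the closure of the set of achievable rate pairs. A superscript gives the causality level when needed.

Causal SI-T reduces to strictly causal SI-T. A causal code is exactly a strictly causal code for the *strategy channel*, whose state is $(S,S_T)$ and whose input is a map $f:\mathcal S_T\to\mathcal X$, acting through $X=f(S_T)$. This channel satisfies (6) and has the same profiles.

### B. Inner Bounds

A pair $(R_1,R_2)\in\mathbb R^2$ is said to lie in one of the following regions at $(D_1,D_2)$ if, for every $\epsilon>0$, some choice of variables meets all rate and distortion constraints within $\epsilon$. Negative rates are allowed only for bookkeeping.

*1) Sequential decoding* [1, Theorem 2]. The region $\mathcal R_{\rm seq}$ is given by

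$$\begin{aligned}R_2&\le I(U_2;Z_2)-I(U_2;S_T)-\max_{k}I(V_2;S_T,Y'|U_2,Z_k),\\ R_1&\le I(U_1;Z_1|U_2)-I(U_1;S_T|U_2)-I(V_1;S_T,Y'|U_1,U_2,V_2,Z_1),\end{aligned}\tag{7}$$

where $Y'=(Y_1',Y_2')$. The kernels are $P_{U_1U_2|S_T}$, $P_{X|U_1S_T}$, $P_{V_2|U_2S_TY'}$ and $P_{V_1|U_1U_2V_2S_TY'}$. The estimators are $h_1(U_1,U_2,V_1,V_2,Z_1)$ and $h_2(U_2,V_2,Z_2)$. In the causal case $(U_1,U_2)$ is independent of $S_T$. In the strictly causal case, in addition, $U_1=X$.

*2) Simultaneous decoding* [2, Theorem 2]. The region $\mathcal R^{\rm SC}$ is given by

$$\begin{aligned}R_2&\le r_2:=I(U;Z_2)-I(V_2;S_T,Y_1',X|U,Z_2),\\ R_1&\le r_1:=I(X;V_2,Z_1|U)-I(V_1;S_T|U,X,V_2,Z_1).\end{aligned}\tag{8}$$

Here $(U,X)$ is independent of $(S,S_T)$, the kernel $P_{V_1V_2|UXS_TY_1'}$ is arbitrary, and the estimators are $h_1(U,X,V_1,V_2,Z_1)$ and $h_2(U,V_2,Z_2)$. We quote this region only for the feedback $Y_1'$; if $Y_2'$ is present, the scheme ignores it. The region $\mathcal R^{\rm C}$ is $\mathcal R^{\rm SC}$ of the strategy channel. By [2], every pair of positive rates in these regions is achievable.

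*3) A common relaxation.* The region $\mathcal H$ is given by

$$\begin{aligned}R_2&\le I(\Omega_2;Z_2)-I(\Omega_2;S_T),\\ R_1+R_2&\le I(\Omega_2;Z_2)+I(\Omega_1;Z_1|\Omega_2)-I(\Omega_1,\Omega_2;S_T),\end{aligned}\tag{9}$$

with an arbitrary kernel $P_{\Omega_1\Omega_2X|S_T}$ and estimators $h_1(\Omega_1,\Omega_2,Z_1)$ and $h_2(\Omega_2,Z_2)$. It allows noncausal binning and uncoded use of $S_T$. We do not need it to be achievable.

**Proposition 2.** Without feedback, $\mathcal H(D_1,D_2)$ contains $\mathcal R^{\rm SC}$, $\mathcal R^{\rm C}$ and all three versions of $\mathcal R_{\rm seq}$ at $(D_1,D_2)$.

*Proof.* See Appendix C. ∎

### C. The Worst-Case Gap

Write $\Delta_k$ and $D_{T,k}$ for the quantities of Section II computed from a profile of decoder $k$.

**Theorem 2.** Consider a degraded SD-DMBC with strictly causal or causal SI-T. Let $(R_1,R_2)\in\mathcal C(D_1,D_2)$ and $D_2>D_{T,2}$.

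1. If $Y_2'=\varnothing$, then $\big(R_1,\ R_2-\Delta_2(D_2)\big)\in\mathcal R(D_1,D_2)$.
2. For arbitrary $\phi_1,\phi_2$, if also $D_1>D_{T,1}$, then $\big(R_1-\Delta_1(D_1),\ R_2-\Delta_2(D_2)\big)\in\mathcal R(D_1,D_2)$.

If the SI-T is strictly causal and decoder 1 is in radar mode, both statements also hold for $\mathcal R^{\rm SC}_{\rm seq}$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Fix a profile, a level $D$ and a number $g\ge0$, and suppose that (3) holds for some $W$ and $D'$. Then there is a degraded SD-DMBC without feedback, in which decoder 1 is in radar mode and decoder 2 has the given profile, with the following properties.

1. Some pair $(R_1^*,R_2^*)$ with $R_2^*>g$ lies in $\mathcal C^{\rm SC}(0,D)$.
2. Every $(R_1,R_2)\in\mathcal H(0,D)$ with $R_2\ge0$ satisfies $R_1+R_2<R_1^*+R_2^*-g$.

*Proof.* See Appendix E. ∎

**Definition 3.** The *gap* of a system at $(D_1,D_2)$ is the infimum of all $g\ge0$ such that $(R_1,R_2-g)\in\mathcal R(D_1,D_2)$ for every $(R_1,R_2)\in\mathcal C(D_1,D_2)$.

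**Theorem 4.** Fix a profile and a level $D>D_0$ with $D\neq D_T$. Consider all degraded SD-DMBCs with $Y_2'=\varnothing$ in which decoder 2 has this profile, together with all bounded distortion functions and levels $D_1$ for decoder 1. For strictly causal SI-T, and likewise for causal SI-T, the supremum of the gap at $(D_1,D)$ equals $\Delta(D)$.

For strictly causal SI-T and decoder 1 in radar mode, the same is true with $\mathcal R^{\rm SC}_{\rm seq}$ in place of $\mathcal R$.

*Proof.* If $D>D_T$, the gap is at most $\Delta(D)$ by Theorem 2. If $D<D_T$, this bound is trivial because $\Delta(D)=\infty$.

Conversely, let $0\le g<\Delta(D)$. Proposition 1 provides (3), so Theorem 3 applies. Its pair $(R_1^*,R_2^*)$ lies in $\mathcal C^{\rm SC}\subseteq\mathcal C^{\rm C}$, while $(R_1^*,R_2^*-g)\notin\mathcal H$. By Proposition 2, the latter pair lies in none of the inner bounds. These regions are closed under lowering rates, so the gap is at least $g$. ∎

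### D. Discussion

In the channel of Theorem 3, decoder 2 receives the estimate $W$ masked by one randomly chosen symbol of a long key. The transmitter knows the key but not which symbol was chosen. Decoder 1 wants the whole key.

The transmitter can simply forward each key in a later slot. Decoder 2 overhears most keys and removes the masks at no extra cost. A layered scheme would have to put the keys in its common layer and protect them against the occasional erasures at decoder 2, which is too expensive for long keys. It must therefore describe the target, and pays $I(G;T|W)$.

This loss is in the sum rate, so shifting rate between the users does not avoid it. It persists when the layered scheme is given noncausal SI-T. The constructed channels have large alphabets, and a particular channel may have a much smaller gap.

**Remark 1.** Outside radar mode, $\mathcal R^{\rm SC}_{\rm seq}$ can be arbitrarily loose for the reason noted in [2]: $V_2$ can help decoder 1 to decode $X$. Let $S=S_T$ be uniform on $\mathbb Z_a$, and let $X=(X',X'')\in\mathbb Z_a^2$, $Z_2=X'$ and $Z_1=(X',X''+S)$. There is no feedback. Decoder 2 must recover $S$ losslessly, and decoder 1 does not sense. Sending $X_i'=S_{i-1}$ achieves $(\log a,0)$. In (7), however, $I(U_2;Z_2)+I(X;Z_1|U_2)\le\log a$, while Fano's inequality forces $I(V_2;S|U_2,Z_2)\to\log a$. Hence $R_1+R_2\le0$ there.

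### E. Special Cases

Let $Y_2'=\varnothing$, with strictly causal or causal SI-T.

*1) Communication-only mode.* If decoder 2 does not sense, $G$ can be constant and the gap is zero. This agrees with [1, Proposition 3]. More generally, for the levels covered by Theorem 4, the gap vanishes on every channel with a given profile if and only if $\Delta(D_2)=0$.

*2) Lossless sensing.* Suppose that decoder 2 must recover a function $\theta=T$ of $S_T$ with zero Hamming distortion. Here $D_2=D_T$, but Appendix D still applies with $G=\theta$, because $I(G;T|W_n)=H(\theta|W_n)\to0$ by Fano's inequality. The gap is again zero. At positive rates, the strictly causal C-D region is therefore given by

$$R_2\le I(U,\theta;Z_2)-H(\theta),\qquad R_1\le I(X;Z_1|U,\theta)-I(V_1;S_T|U,X,\theta,Z_1),$$

with the variables of (8) and $V_2=\theta$.

## V. Examples

### A. Squared Error

This is the distortion function used in all the examples of [1]. Let $\theta$ take values in $\mathbb R^p$, and put

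$$d(\theta,w)=\|\theta-w\|^2,\qquad \sigma^2=\mathbb E\big\|\theta-\mathbb E[\theta|S_T]\big\|^2 .$$

Projection onto the convex hull of $\Theta$ never increases the error. We may thus take $\hat{\mathcal S}$ to be this hull, which makes $d$ bounded. Here $D_0=0$ and $D_T=\sigma^2$. For $D>0$, define

$$\Delta_{\rm sq}(D,\sigma)=\begin{cases}\dfrac p2\log\dfrac{2\sqrt D}{\sqrt D-\sigma},&D>\sigma^2,\\[2mm] \infty,&D\le\sigma^2.\end{cases}$$

**Theorem 5.** Fix $p\ge1$, $\sigma\ge0$ and $D>0$.

1. Every squared-error profile with these parameters has $\Delta(D)\le\Delta_{\rm sq}(D,\sigma)$.
2. Consider all degraded SD-DMBCs with $Y_2'=\varnothing$ in which decoder 2 has such a profile, and all tasks of decoder 1. For strictly causal SI-T, and likewise for causal SI-T, the supremum of the gap at $D_2=D$ equals $\Delta_{\rm sq}(D,\sigma)$.

*Proof.* See Appendix F. ∎

The worst-case gap is half a bit per dimension when $\sigma=0$ and one bit per dimension when $D=4\sigma^2$. It diverges as the required accuracy approaches that of the transmitter's own sensor. By Theorem 1, the same numbers bound from above any improvement of the noncausal rate (5).

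### B. Hamming Distortion

Let $H_a(x)=-x\log x-(1-x)\log(1-x)+x\log(a-1)$.

**Proposition 3.** Let $\theta=T$ take values in $\hat{\mathcal S}=[a]$, with Hamming distortion. For $0<D\le1-1/a$,

$$\Delta(D)\le H_a\Big(2D-\frac{aD^2}{a-1}\Big)-H_a(D),$$

with equality if $\theta$ is uniform.

*Proof.* Let $G$ be the output of the $a$-ary symmetric channel with input $\theta$ and error probability $D$. If $\Pr\{W\ne\theta\}=x\le D$, then

$$\Pr\{G\ne W\}=x+D-\frac{axD}{a-1}\le2D-\frac{aD^2}{a-1}\le1-\frac1a .$$

Fano's inequality and (2) give the bound.

For uniform $\theta$, let $W$ be an independent output of the same channel. The quantity $I(G;\theta|W)$ is convex in $P_{G|\theta}$, so averaging over permutations of $[a]$ shows that symmetric kernels suffice. A symmetric kernel with error probability below $D$ can be degraded to the one with error probability $D$. The latter is therefore optimal, and it meets the bound with equality. ∎

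For $a=2$, this expression is Zamir's minimax upper bound on the binary Wyner–Ziv rate loss [12]. By Theorem 4, it is the exact worst-case gap in the present problem.

## VI. Conclusion

For degraded broadcast channels with strictly causal or causal SI-T and no feedback from the weaker receiver, the inner bound of [2] can be improved by exactly $\Delta(D_2)$ in the worst case, at all levels $D_2>D_0$ other than $D_T$. Under squared error, a guarantee valid for all such systems exists precisely when the weaker receiver's allowed error exceeds the transmitter's own.

We have not shown that Theorem 1 is sharp, nor that the term $\Delta_1$ in Theorem 2 is needed. We also give no converse for the broadcast channel with noncausal SI-T.

## Appendix A: Proof of Proposition 1

If $D>D_T$, some function of $T$ has distortion below $D$, and always $I(G;T|W)\le H(T)$. If $D_0<D<D_T$, some function $W$ of $\theta$ has distortion below $D$, but no description has distortion below $D_T$. This proves part 1. It also proves part 3 for $D<D_T$, with any $D'\in(D,D_T)$.

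Now let $D>D_T$, and fix a function $W^-$ of $T$ with distortion $D^-<D$. Given an estimate $W$, let $W_\mu$ equal $W^-$ with probability $\mu$ and $W$ otherwise, according to an independent coin. Conditioning on the coin cannot increase $H(G|W_\mu)$. By (2), $I(G;T|W_\mu)\ge(1-\mu)I(G;T|W)$ for every description $G$. Hence

$$\Psi_{W_\mu}(D)\ge(1-\mu)\Psi_W(D).\tag{10}$$

Suppose that $W$ has distortion at most $D+\epsilon$. With $\mu=\epsilon/(D+\epsilon-D^-)$, the estimate $W_\mu$ has distortion at most $D$. So (10) gives

$$\Psi_W(D)\le\Big(1+\frac{\epsilon}{D-D^-}\Big)\Delta(D),$$

which proves part 2.

For part 3, take $W$ of distortion at most $D$ with $\Psi_W(D)>g$. For small $\mu>0$, $W_\mu$ has distortion below $D$, and $\Psi_{W_\mu}(D)>g$ by (10). The objective defining $\Psi_{W_\mu}$ is convex in $P_{G|T}$ and the constraint is linear. Thus $\Psi_{W_\mu}$ is convex and finite on $(D_T,\infty)$, and hence continuous there. Any $D'>D$ close enough to $D$ gives (3). ∎

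## Appendix B: Proof of Theorem 1

Take a sequence of codes achieving $(R,D)$, and let $W=\hat S_Q$ for the code of length $n$. Choose the kernel $P_{G|T}$ by Proposition 1(2), and generate $G^n$ as in Lemma 1. The dependence on $n$ is suppressed. Put

$$\tilde M=(M,G^n),\qquad U_i=(\tilde M,Z^{i-1},S_{T,i+1}^n).$$

As in the Gelfand–Pinsker converse, Csiszár's sum identity gives

$$\begin{aligned}I(\tilde M;Z^n)&\le\sum_i\big[I(U_i;Z_i)-I(S_{T,i+1}^n;Z_i|\tilde M,Z^{i-1})\big]\\&=\sum_i\big[I(U_i;Z_i)-I(Z^{i-1};S_{T,i}|\tilde M,S_{T,i+1}^n)\big]\\&=\sum_i\big[I(U_i;Z_i)-I(U_i;S_{T,i})\big]+nI(G;T).\end{aligned}$$

The last step uses $I(\tilde M,S_{T,i+1}^n;S_{T,i})=I(G;T)$.

Let $U=(Q,U_Q)$, and take the other variables at time $Q$. By Fano's inequality and (4), with $\epsilon_n\to0$,

$$R-\epsilon_n\le\tfrac1n\big[I(\tilde M;Z^n)-I(G^n;Z^n|M)\big]\le I(U;Z)-I(U;S_T)+I(G;T|W).$$

Even with feedback, $(U_i,X_i)-S_{T,i}-S_i$ and $(U_i,S_{T,i})-(X_i,S_i)-Z_i$ hold. Moreover, $G=G_Q$ is a function of $U$ and has distortion at most $D$. Thus $(U,X)$, a constant $V$ and the estimator $G$ are admissible in (5). Letting $n\to\infty$ completes the proof. ∎

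## Appendix C: Proof of Proposition 2

For (8), put $\Omega_2=(U,V_2)$ and $\Omega_1=(X,V_1)$. Without feedback, $(V_1,V_2)-(U,X,S_T)-(Z_1,Z_2)$ holds. Therefore

$$\begin{aligned}r_2&=I(\Omega_2;Z_2)-I(V_2;S_T,X|U),\\ r_1&=I(X;V_2|U)+I(\Omega_1;Z_1|\Omega_2)-I(V_1;S_T|U,X,V_2).\end{aligned}$$

Since $(U,X)$ is independent of $S_T$, $r_2$ is at most the first bound in (9), and $r_1+r_2$ equals the second. For $\mathcal R^{\rm C}$, use the same calculation with the strategy in place of $X$. The actual input is then a function of $(\Omega_1,S_T)$, which (9) allows.

For (7), put $\Omega_k=(U_k,V_k)$. We have $V_2-(U_2,S_T)-(U_1,Z_2)$ and $V_1-(U_1,\Omega_2,S_T)-Z_1$. Keeping only $k=2$ in the maximum gives the first bound in (9). The bound on $R_1$ in (7) equals

$$H(U_1|\Omega_2,S_T)-H(U_1|U_2,Z_1)+H(V_1|U_1,\Omega_2,S_T)-H(V_1|U_1,\Omega_2,Z_1).$$

This is at most

$$H(\Omega_1|\Omega_2,S_T)-H(\Omega_1|\Omega_2,Z_1)=I(\Omega_1;Z_1|\Omega_2)-I(\Omega_1;S_T|\Omega_2).$$

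Adding the two bounds gives the second inequality in (9). ∎

## Appendix D: Proof of Theorem 2

By passing to the strategy channel, we may assume strictly causal SI-T. Since the inner regions are closed, we may also assume that a sequence of codes achieves $(R_1,R_2,D_1,D_2)$.

Write $M=(M_1,M_2)$ and $Z_i=(Z_{1,i},Z_{2,i})$. Let $(\theta,T)$ be the profile variables of decoder 2, and let $W=\hat S_{2,Q}$. Choose $P_{G|T}$ by Proposition 1(2), and generate $G^n$ as in Lemma 1. Define

$$J_i=(M,S_T^{i-1},G^{i-1},Z^{i-1}),\qquad U_i=(M_2,G^{i-1},Z^{i-1}).$$

Both $U_i$ and $X_i$ are functions of $J_i$. We use three facts.

- **(F1)** $J_i$ is independent of $(S_i,S_{T,i},G_i)$, and $J_i-X_i-(S_i,S_{T,i},G_i,Z_i)$ holds.
- **(F2)** $(S_{T,i+1}^n,G_{i+1}^n)$ is independent of the messages and all variables up to time $i$.
- **(F3)** $Z_{1,i+1}^n-(J_i,S_{T,i},Y_i')-(S_i,G_i,Z_i)$ holds, because time $i$ affects later inputs only through $(S_{T,i},Y_i')$.

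Let $U=(Q,U_Q)$, take the other variables at time $Q$, and set $V_2=G$ and $h_2=G$. Then $(U,X)$ is independent of $(S,S_T,G)$, and decoder 2 has distortion at most $D_2$.

### A. The Weaker User

By (F2),

$$I(M_2,G^n;Z_2^n)\le\sum_i\big[H(Z_{2,i})-H(Z_{2,i}|M_2,G^n,Z^{i-1})\big]=\sum_iI(U_i,G_i;Z_{2,i})\le nI(U,G;Z_2).$$

Also,

$$r_2=I(U;Z_2)-H(G|U,Z_2)+H(G|T)=I(U,G;Z_2)-I(G;T).$$

Fano's inequality and (4) now give

$$R_2-\epsilon_n\le\tfrac1n\big[I(M_2,G^n;Z_2^n)-I(G^n;Z_2^n|M_2)\big]\le r_2+I(G;T|W).\tag{11}$$

### B. The Stronger User When $Y_2'=\varnothing$

Following [5], [6], we put the future outputs into the auxiliary variable: $V_{1,i}=(J_i,Z_{1,i+1}^n)$. By (F1) and (F3), $V_1=V_{1,Q}$ is generated from $(U,X,S_T,Y_1')$, as (8) requires. The code's own estimate $\hat S_{1,Q}$ is a function of $(U,V_1,Z_1)$, and we take it as $h_1$.

Since $M_1$ is independent of $(M_2,G^n)$, Fano's inequality gives

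$$n(R_1-\epsilon_n)\le H(Z^n|M_2,G^n)-H(Z^n|M,G^n)\le nH(Z|U,G)-H(Z^n|M,G^n).\tag{12}$$

Split the last entropy as $H(Z^n|M,G^n,S_T^n)+I(S_T^n;Z^n|M,G^n)$. By (F1) and (F2), the first term equals $nH(Z|U,X,G,S_T)$. The second satisfies

$$\begin{aligned}I(S_T^n;Z^n|M,G^n)&=\sum_i\big[H(S_{T,i}|G_i)-H(S_{T,i}|M,G^n,S_T^{i-1},Z^n)\big]\\&\ge n\,I(S_T;Z,V_1|U,X,G).\end{aligned}$$

Here we used (F1) and the fact that $(U_i,X_i,G_i,Z_i,V_{1,i})$ is a function of $(M,G^n,S_T^{i-1},Z^n)$. Substituting into (12),

$$R_1-\epsilon_n\le I(X;Z|U,G)-I(V_1;S_T|U,X,G,Z).$$

The feedback is a function of $Z_1$, so (6) implies $(U,X,S_T,G,V_1)-Z_1-Z_2$. We may thus replace $Z$ by $Z_1$. Since $I(X;G|U)=0$, we obtain $R_1-\epsilon_n\le r_1$. Together with (11), this proves part 1 as $n\to\infty$.

### C. The Stronger User With Arbitrary Feedback

Let $T'$ be the transmitter's variable in the profile of decoder 1, and let $W'=\hat S_{1,Q}$. Choose $P_{G'|T'}$ by Proposition 1(2), and generate $G'^n$ with fresh randomness. Set $V_1=G'$ and $h_1=G'$. By memorylessness and Lemma 1,

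$$\begin{aligned}H(Z^n|M,G^n,G'^n)&\ge\sum_iH(Z_i|J_i,G^n,G'^n)=nH(Z|U,X,G,G'),\\ I(G'^n;Z^n|M,G^n)&\ge nH(G'|G)-nH(G'|W').\end{aligned}$$

The left sides add up to $H(Z^n|M,G^n)$. Insert these bounds into (12), and use $(U,X,G,G')-Z_1-Z_2$ and $H(G'|U,X,G)=H(G'|G)$:

$$\begin{aligned}R_1-\epsilon_n&\le I(X,G';Z_1|U,G)-H(G'|G)+H(G'|W')\\&=I(X;Z_1|U,G)-H(G'|U,X,G,Z_1)+H(G'|W')\\&=r_1+I(G';T'|W').\end{aligned}$$

The bound (11) made no assumption on the feedback, so part 2 follows.

### D. Radar Mode

For strictly causal SI-T, use the same variables in (7), with $U_2=U$ and $U_1=X$. We have $I(G;S_T,Y'|U,Z_k)=H(G|U,Z_k)-H(G|T)$, which by (6) is largest for $k=2$. The first bound in (7) therefore equals $r_2$. If $Z_1$ determines $X$, then $I(X;G,Z_1|U)=I(X;Z_1|U)$, and the second bound equals $r_1$. ∎

## Appendix E: Proof of Theorem 3

### A. The Channel

Choose $\delta>0$ such that $D+2\delta\le D'$ and $\Psi_W(D')>g+3\delta$.

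We first make $W$ almost uniform. For a large integer $\nu$, split each value $w$ into $\lceil\nu P_W(w)\rceil$ equally likely parts, using independent randomness. Label the parts by $\mathbb Z_q$, and call the result $\tilde W$. Then $q\le\nu+|\mathcal W|$, where $\mathcal W$ is the support of $W$, and every part has probability at most $1/\nu$. So for large $\nu$,

$$\log q-H(\tilde W)\le\delta.\tag{13}$$

The variable $W$ is a function of $\tilde W$, and $\tilde W-W-(\theta,T)$ holds. By (2), $I(G;T|\tilde W)=I(G;T|W)$ whenever $G-T-(\theta,\tilde W)$.

Choose an integer $L\ge2$ with $\log L>g$ and $\mathbb E d(\theta,W)+2d_{\max}/L\le D$. Put

$$c=\log(L^2q)+L(g+3\delta)+\delta,$$

and choose an integer $m\ge1$ with $d_{\max}\sqrt{c/(2m)}\le\delta$. Note that $c$ does not depend on $m$.

*1) State.* Let the key $K=(K_1,\dots,K_m)$ be uniform on $\mathbb Z_q^m$ and independent of $(\theta,T)$. Set $S=(\theta,T,K)$ and $S_T=(T,K)$. In particular, the SI-T is perfect if $\theta=T$.

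*2) Input.* The input is $X=(B,\Pi)$, with a label $B\in\{0,\dots,L-1\}$ and a payload $\Pi\in\mathbb Z_q^{mL}$.

*3) Outputs.* The channel draws $\tilde W$ from $P_{\tilde W|\theta T}$. Independently, it draws a uniform index $A\in[m]$ and an erasure flag that is set with probability $1/L$. With $Y=(A,\tilde W+K_A)$, the outputs are

$$Z_1=(X,Y),\qquad Z_2=\begin{cases}(B,Y),&B\ne0,\\ (0,\Pi),&B=0\text{ and no erasure},\\ (0,\mathsf e),&B=0\text{ and erasure}.\end{cases}$$

The output $Z_2$ is a function of $Z_1$ and the flag, so (6) holds.

*4) Tasks.* Decoder 1 estimates $K$ with distortion $\mathbb 1\{\hat K\ne K\}$. Decoder 2 estimates $\theta$ with distortion $d$, and it has the prescribed profile.

### B. Proof of Achievability

Use $b$ blocks of $\ell L$ slots. In each block, the labels form a sequence in which every value occurs exactly $\ell$ times. The choice of this sequence carries $M_2$, at a rate that tends to $\log L$ as $\ell\to\infty$. The $\ell$ payloads with $B=0$ carry the $\ell L$ keys of the previous block, in order. All other payloads carry $M_1$.

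This code is strictly causal, and both messages are received without error. Decoder 1 learns all keys except those of the last block. Decoder 2 recovers $\tilde W$, and hence $W$, in every slot unless the label is $0$, the slot's key was erased, or the slot lies in the last block. Its distortion is therefore at most $\mathbb E d(\theta,W)+(2/L+1/b)d_{\max}$.

Letting $\ell,b\to\infty$ shows that $(R_1^*,R_2^*)=\big(m(L-1)\log q,\ \log L\big)$ lies in $\mathcal C^{\rm SC}(0,D)$. Note that

$$R_1^*+R_2^*=\log|\mathcal X|-m\log q .$$

### C. Proof of the Bound on $\mathcal H$

Suppose that some $(R_1,R_2)\in\mathcal H(0,D)$ has $R_2\ge0$ and $R_1+R_2\ge R_1^*+R_2^*-g$. Taking $\epsilon$ small in the definition of $\mathcal H$, and applying Fano's inequality to $K$, we obtain variables such that

$$I(\Omega_2;S_T)\le I(\Omega_2;Z_2)+\delta,\tag{14}$$

$$I(\Omega_2;Z_2)+I(\Omega_1;Z_1|\Omega_2)-I(\Omega_1,\Omega_2;S_T)\ge\log|\mathcal X|-m\log q-g-\delta,\tag{15}$$

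$$H(K|\Omega_1,\Omega_2,Z_1)\le\delta,\qquad \mathbb E d\big(\theta,h_2(\Omega_2,Z_2)\big)\le D+\delta.\tag{16}$$

Put $\Omega=(\Omega_1,\Omega_2,X)$, which is generated from $S_T$ alone. Also put

$$\lambda=I(\Omega_2;Z_1|Z_2)=I(\Omega_2;Z_1)-I(\Omega_2;Z_2).$$

*1) The sum rate limits what $\Omega$ says about $T$.* The left side of (15) equals

$$H(\Omega_1,\Omega_2|S_T)-H(\Omega_1,\Omega_2|X,Y)-\lambda .$$

The first entropy is at most $H(\Omega|S_T)=H(\Omega|S_T,Y)$. The second equals $H(\Omega|Y)-H(X|Y)$. So the left side of (15) is at most

$$\log|\mathcal X|-I(\Omega;S_T|Y)-\lambda .$$

Write $I(\Omega;S_T|Y)=I(\Omega;K|Y)+I(\Omega;T|K,Y)$. Since $I(K;Y)=\log q-H(\tilde W)$, (13) and (16) give $I(\Omega;K|Y)\ge m\log q-2\delta$.

The tuples $(K,Y)$ and $(K,A,\tilde W)$ determine each other. Moreover, $A$ is independent of $(\Omega,K,T,\tilde W)$, and $K$ is independent of $(T,\tilde W)$. Hence $I(\Omega;T|K,Y)=I(\Omega,K;T|\tilde W)\ge I(\Omega;T|\tilde W)$. Combining these bounds with (15),

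$$I(\Omega;T|\tilde W)+\lambda\le g+3\delta.\tag{17}$$

*2) The common layer carries a bounded amount of information.* The contribution of the event $Z_2=(0,\mathsf e)$ to $\lambda$ shows that

$$\lambda\ge\tfrac1L\Pr\{B=0\}\,I(\Omega_2;\Pi|B=0).$$

Given any nonzero label, $Y$ carries at most $\log q$ nats about $\Omega_2$, because $A$ is independent of $(\Omega_2,B)$. Therefore

$$I(\Omega_2;Z_2)\le\log L+\log q+\Pr\{B=0\}\,I(\Omega_2;\Pi|B=0)\le\log(Lq)+L\lambda .$$

With (14) and (17), this gives

$$I(\Omega_2,B;S_T)\le I(\Omega_2;S_T)+\log L\le c.\tag{18}$$

*3) The masked symbol is almost useless to decoder 2.* We use the averaging argument familiar from the index problem in one-way communication [19]. Let $\Xi=(\theta,\tilde W,\Omega_2,B)$. Let $Y^\circ$ be uniform on $[m]\times\mathbb Z_q$ and independent of everything else. The index $A$ is independent of $(\Xi,K)$, and the symbols $K_j$ are independent and uniform. Hence

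$$D_{\rm KL}\big(P_{\Xi Y}\,\|\,P_{\Xi Y^\circ}\big)=\frac1m\sum_{j=1}^m\big[\log q-H(K_j|\Xi)\big]\le\frac1mI(K;\Xi).$$

Furthermore, by (18),

$$I(K;\Xi)=I(K;\Omega_2,B|\theta,\tilde W)\le I(S_T,\theta,\tilde W;\Omega_2,B)=I(S_T;\Omega_2,B)\le c .$$

By Pinsker's inequality, the total variation distance between $P_{\Xi Y}$ and $P_{\Xi Y^\circ}$ is at most $\sqrt{c/(2m)}$.

*4) The scheme yields a cheap description.* Form $Z_2^\circ$ like $Z_2$, but with $Y^\circ$ in place of $Y$. Let $G=h_2(\Omega_2,Z_2^\circ)$.

When $B=0$, $G$ equals the original estimate. When $B\ne0$, the two distortions are the same $[0,d_{\max}]$-valued function evaluated at $(\Xi,Y^\circ)$ and at $(\Xi,Y)$. By step 3, (16) and the choice of $m$,

$$\mathbb E d(\theta,G)\le D+2\delta\le D' .$$

Since $K$ is independent of $(\theta,T,\tilde W)$, we have $\Omega-T-(\theta,\tilde W)$. The variable $G$ is computed from $\Omega$, $Y^\circ$ and the erasure flag, and the last two are independent of $(\Omega,\theta,T,\tilde W)$. So $G$ is a description, and (17) gives

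$$\Psi_W(D')\le I(G;T|W)=I(G;T|\tilde W)\le I(\Omega;T|\tilde W)\le g+3\delta .$$

This contradicts the choice of $\delta$. ∎

## Appendix F: Proof of Theorem 5

Write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$, and let $h$ denote differential entropy. For $D>\sigma^2$,

$$1+\frac{(\sqrt D+\sigma)^2}{D-\sigma^2}=\frac{2\sqrt D}{\sqrt D-\sigma}.\tag{19}$$

### A. Upper Bound

Only $D>\sigma^2$ needs proof. Let $\bar\theta=\mathbb E[\theta|T]$, fix $0<\tau<D-\sigma^2$, and let $N\sim\mathcal N(0,\frac\tau pI)$ be independent of everything else. Then $\bar\theta+N$ has distortion $\sigma^2+\tau<D$. Projecting it onto $\hat{\mathcal S}$ and quantizing finely gives a description $G$ of distortion at most $D$.

Every estimate $W$ of distortion at most $D$ satisfies $\|\bar\theta-W\|_2\le\sigma+\sqrt D$. Hence

$$I(G;T|W)\le h(\bar\theta+N-W)-h(N)\le\frac p2\log\Big(1+\frac{(\sqrt D+\sigma)^2}{\tau}\Big).$$

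Let $\tau\uparrow D-\sigma^2$ and use (19). This proves part 1. With Theorem 2, it also proves the upper bound in part 2.

### B. Lower Bound

Let $0\le g<\Delta_{\rm sq}(D,\sigma)$. As in the proof of Theorem 4, it suffices to find a profile with parameters $(p,\sigma)$ for which (3) holds.

If $D<\sigma^2$, take any such profile, $W=\theta$ and $D'\in(D,\sigma^2)$. Then $\Psi_W(D')=\infty$.

Let $D\ge\sigma^2$. Fix $D'>D$, $\rho>0$, $\eta>0$, and $v$ with $\sigma^2<v<(\sqrt D+\sigma)^2$. Take independent vectors $\xi\sim\mathcal N(0,\rho I)$ and $N\sim\mathcal N(0,\frac vpI)$. Let $T$ and $\bar N$ be the conditional means of $\xi$ and $N$ given finite partitions of their respective ranges, each with mean squared error at most $\eta$. For $\eta<v$, define

$$\theta=T+\sigma\,\bar N/\|\bar N\|_2 .$$

The vector $\bar N$ has mean zero and is independent of $T$. So $\mathbb E[\theta|T]=T$, and the transmitter's error is exactly $\sigma^2$.

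Let $W$ be obtained by quantizing $\xi+N$ to finitely many values, with mean squared error at most $\eta$, and projecting onto $\hat{\mathcal S}$. As $\eta\to0$,

$$\limsup\|\theta-W\|_2\le\big\|(\sigma/\sqrt v-1)N\big\|_2=\sqrt v-\sigma<\sqrt D .$$

Thus $W$ has distortion below $D$ for small $\eta$.

Let $G$ be any description of distortion at most $D'$, generated from $T$ with fresh randomness. Then $N$ is independent of $(\xi,G)$. Orthogonality gives

$$\mathbb E\|\theta-G\|^2=\sigma^2+\mathbb E\|T-G\|^2,\qquad \mathbb E\|\xi-G\|^2=\mathbb E\|\xi-T\|^2+\mathbb E\|T-G\|^2 .$$

Hence $\mathbb E\|\xi-G\|^2\le D'-\sigma^2+\eta$, and so

$$e^{2h(\xi|G)/p}\le2\pi e\,(D'-\sigma^2+\eta)/p .$$

The conditional entropy power inequality states that

$$e^{2h(\xi+N|G)/p}\ge e^{2h(\xi|G)/p}+2\pi e\,v/p .$$

Since $I(G;T)=I(G;\xi)$ and $W$ is a function of $\xi+N$, (2) now yields

$$\begin{aligned}I(G;T|W)&\ge I(G;\xi)-I(G;\xi+N)\\&=\big[h(\xi+N|G)-h(\xi|G)\big]-\big[h(\xi+N)-h(\xi)\big]\\&\ge\frac p2\log\Big(1+\frac{v}{D'-\sigma^2+\eta}\Big)-\frac p2\log\Big(1+\frac{v}{p\rho}\Big).\end{aligned}$$

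The right side does not depend on $G$, so it bounds $\Psi_W(D')$ from below. Choose $v$ close to $(\sqrt D+\sigma)^2$, $D'$ close to $D$ and $\rho$ large, and then choose $\eta$ small. The bound approaches $\Delta_{\rm sq}(D,\sigma)$ by (19) if $D>\sigma^2$, and it grows without limit if $D=\sigma^2$. In both cases it can be made to exceed $g$, which gives (3). ∎
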